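\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTA}{\mathrm{OPT}_{\mathrm A}}
\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\Xs}{\mathcal X^\star}
\newcommand{\ug}{\underline g}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\aR}{\alpha\text{-}R_T}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Adaptation to the Slater Parameter in Bandits\\ with Stochastic and Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

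\begin{document}
\maketitle

\begin{abstract}
We study $K$-armed bandits with adversarial rewards and long-term constraints that are either stochastic or adversarial. Bernasconi, Castiglioni, Celli and Fusco gave a best-of-both-worlds algorithm whose regret and cumulative violation are $\tO(\sqrt{KT})$ for every value of the Slater parameter $\rho$. We improve both guarantees by adapting to $\rho$ without knowing it. Our first algorithm keeps their bounds in both settings and, under stochastic constraints, has expected violation $\tO(\rho^{-1/3}\sqrt{K/t})$ in \emph{every single round} $t$. More generally, for any regret budget $B$ at least as large as their bound, it attains the minimax per-round violation simultaneously for all $\rho$ and $t$, and it is exactly feasible whenever $\rho\min\{t,B\}$ exceeds $\sqrt{Kt}$ by a polylogarithmic factor. Our second algorithm lowers the additive loss under adversarial constraints from $\tO(\sqrt{KT})$ to $\tO(\rho\sqrt{KT})$, with the same competitive ratio and violation. We prove lower bounds that match both results up to logarithmic factors.
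\end{abstract}

\section{Introduction}

A learner plays one of $K$ actions in each of $T$ rounds and sees only the reward and the $m$ costs of that action. It wants a large total reward, while the total cost of each constraint should stay below zero, or nearly so. The rewards are adversarial. The costs are either i.i.d.\ or adversarial, and the learner is not told which.

The model extends bandits with knapsacks \cite{bwk,advbwk}. With adversarial costs, sublinear regret and sublinear violation are incompatible \cite{mty}, so one asks for a fraction $\alpha=\rho/(1+\rho)$ of the optimum. Here the Slater parameter $\rho$ is the largest slack with which the constraints can be met. Primal-dual algorithms cover both settings, with bounds that deteriorate as $\rho\to0$ \cite{unifying,noregret}. Bernasconi et al.\ \cite{bccf} removed this dependence by minimizing regret over optimistic estimates of the feasible set. Their main theorems state that, with probability $1-\delta$,
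\begin{equation}\label{eq:source}
\text{regret}\le4\sqrt{KT\log(2K/\delta)},\qquad V_t\le53\sqrt{Kt\log(28mKT^2/\delta)}\quad\forall t\le T.
\end{equation}
Here $V_t$ is the cumulative violation, and regret means $\alpha$-regret when the costs are adversarial. The approach has since been extended to Markov decision processes (MDPs) \cite{cmdp} and to corrupted constraints \cite{truly}.

The bounds in \eqref{eq:source} do not suffer from $\rho$, but they do not profit from it either. When $\rho$ is large, one would hope to keep each individual strategy almost feasible, whereas \cite{bccf} controls only sums of violations. Algorithms for hard constraints do control each round. However, they start from a known strictly feasible strategy, and their regret is necessarily of order at least $\sqrt T/\rho$ \cite{hard,genalti,zuostradi}. When $\rho$ is small, the adversarial benchmark is at most $\rho T$, and an additive loss of $\sqrt{KT}$ may be most of it. Appendix~\ref{app:related} discusses other related work.

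\subsection{Our contribution}

Our first algorithm takes as input a regret budget $B\ge4\sqrt{KT\log(2K/\delta)}$ and knows neither $\rho$ nor any feasible strategy. With the smallest budget it satisfies \eqref{eq:source} in both settings. The constant $53$ becomes $18$, and the violation bound holds on every time interval. In addition, with stochastic costs, the expected violation of the strategy played at round $t$ is as follows, up to logarithmic factors. The first row that applies is the relevant one.
\begin{center}
\begin{tabular}{ll}
\toprule
Regime & Violation at round $t$\\
\midrule
$\rho\min\{t,B\}\gtrsim\sqrt{Kt}$ & none\\
$t\le B$ & $(K/t)^{1/2}$\\
$\rho\ge(K^2/(Bt))^{1/4}$ & $(K^2/(\rho Bt))^{1/3}$\\
otherwise & $(K^2/(Bt))^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
All three rates and the threshold in the first row are optimal, even for algorithms that know $\rho$ (Theorem~\ref{th:lower}). In particular, the regret in \eqref{eq:source} is compatible with per-round violation $\tO(\rho^{-1/3}\sqrt{K/t})$, capped at $\tO((K/t)^{3/8})$ as $\rho\to0$. Once $\rho B\gtrsim\sqrt{KT}$, the cumulative violation falls from $\tO(\sqrt{KT})$ to $\tO(K/\rho)$ in both settings. The table thus describes the whole transition from long-term constraints to hard constraints.

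Our second algorithm improves the regret in \eqref{eq:source} while keeping its violation bound. Its regret is $\tO(\sqrt{K\cdot\OPT})$, where $\OPT\le T$ is the value of the benchmark, and its $\alpha$-regret is $\tO(\rho\sqrt{KT})$. More generally, a violation $V\gtrsim\sqrt{KT}$ allows $\alpha$-regret $\tO(\rho KT/V)$. This trade-off is optimal for $V\le\alpha T/10$ (Theorem~\ref{th:lowerAdv}). The two improvements come from different algorithms, and we do not claim that a single algorithm attains both.

\section{Model and Preliminaries}

Let $[N]=\{1,\dots,N\}$, let $K\ge2$, and let $\Delta_K$ be the simplex over $[K]$. At round $t\in[T]$ the learner draws $a_t\sim x_t$, where $x_t\in\Delta_K$ depends on the history, which includes its own past random choices. It observes $f_t(a_t)\in[0,1]$ and $g_t^{(i)}(a_t)\in[-1,1]$ for $i\in[m]$. The rewards are fixed in advance. For an interval $I\subseteq[T]$ we write
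\[
V_I=\max_{i\in[m]}\sum_{t\in I}g^{(i)}_t(a_t),\qquad V_t=V_{[t]}.
\]
Each setting specifies reference costs $\bar g^{(i)}\in[-1,1]^K$, from which we define
\[
v(x)=\max_{i}\ip{x}{\bar g^{(i)}},\qquad \Xs=\{x\in\Delta_K:v(x)\le0\},\qquad\rho=-\min_{x\in\Delta_K}v(x).
\]
We assume only that $\rho\ge0$. Let $\OPT=\max_{x\in\Xs}\sum_t\ip x{f_t}$ and $R_T=\OPT-\sum_tf_t(a_t)$.

\paragraph{Stochastic Benchmark}
The cost matrices $g_t$ are i.i.d.\ with mean $\bar g$, and $R_T$ is the usual regret. The \emph{per-round violation} is $v_t=v(x_t)$, the largest expected cost at round $t$ given the history.

\paragraph{Adversarial Benchmark}
The costs are an arbitrary sequence fixed in advance, and $\bar g^{(i)}(a)=\max_tg_t^{(i)}(a)$. Let $\OPTA=\max_a\sum_tf_t(a)$, $\alpha=\rho/(1+\rho)$ and $\aR=\alpha\OPTA-\sum_tf_t(a_t)$. Placing mass $\alpha$ on the best action and the rest on a minimizer of $v$ gives a point of $\Xs$. Hence
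\begin{equation}\label{eq:alpha}
\aR\le R_T.
\end{equation}
In \cite{bccf} the minimum defining $\rho$ ranges over pure actions, so our $\rho$ is at least theirs. It can be smaller than the parameter of \cite{noregret}, where the maximum over $t$ is taken after mixing.

\subsection{Best-Of-Both-Worlds Guarantees}

Fix a failure probability $\delta\in(0,1)$ and set
\[
\Lambda=\log\frac{2K}\delta,\qquad L=\log\frac{28mKT^2}{\delta},\qquad\iota=\log(eT),\qquad H=12KL\iota .
\]
Note that $L\ge\max\{4,\Lambda\}$. The notation $\tO$ hides powers of $L$, so $H=\tO(K)$. Given a budget $B\ge4\sqrt{KT\Lambda}$, we require $R_T\le B$ and $V_I=O(\sqrt{KL|I|})$ in both settings. Subject to this, we want $v_t$ to be as small as possible in the stochastic setting. The answer involves
\begin{equation}\label{eq:Psi}
\Psi_k(t)=\max\left\{\sqrt{\frac kt},\ \min\left\{\Big(\frac{k^2}{Bt}\Big)^{1/4},\Big(\frac{k^2}{\rho Bt}\Big)^{1/3}\right\}\right\},
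\end{equation}
with the convention $1/0=\infty$. We have $\Psi_H(t)\le(H/K)^{2/3}\Psi_K(t)=\tO(\Psi_K(t))$. Throughout, $[z]^+=\max\{z,0\}$, and products and powers of vectors are entrywise.

\section{Our Approach}

\begin{algorithm}[t]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Require $B$ and $\delta$
\State Initialize $\mathcal R$ with $\beta=6\Lambda/B$ and $\kappa=\Lambda/H$
\For{$t=1,\dots,T$}
\State \textbf{Estimation:} compute $\hX_t$, $b_t$, $z_t$ and $\hat\rho_t$ as in Section~\ref{sec:sets}
\State \textbf{Regret minimization:} get the proposal $y_t$ from $\mathcal R(\hX_t,b_t)$
\State \textbf{Mixing:} draw one of the five terms of \eqref{eq:mix}, then draw $a_t$ from it
\State Pass the label and $(a_t,f_t(a_t))$ to $\mathcal R$, update the estimates, and check the alarm
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} has three ingredients.
\begin{enumerate}
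\item[\textbf{i)}] An estimator provides an optimistic feasible set $\hX_t$, confidence widths $b_t$, and the strategy $z_t$ that looks safest.
\item[\textbf{ii)}] A regret minimizer $\mathcal R$ proposes a strategy $y_t\in\hX_t$, which may be overruled.
\item[\textbf{iii)}] A mixing rule dilutes $y_t$ when its cost is too uncertain. In every round it also sets aside a probability
\[
\xi_t=\frac{\min\{1,B/t\}}{64\,\iota}
\]
for finding and playing a strategy of large slack.
\end{enumerate}

The following informal calculation explains \eqref{eq:Psi}. Suppose that at time $t$ some rarely played actions become attractive. Learning their costs to accuracy $\eps$ takes $K/\eps^2$ rounds. To keep the violation of order $\eps$ meanwhile, we must divert a fraction $q=\eps/(\eps+\rho)$ of the play to a safe strategy, and so we lose $qK/\eps^2$. This is harmless if we already lead those actions by that amount. If we do not, they trailed us by at most $qK/(\eps^2t)$ per round, and learning their costs \emph{in advance} would have cost only $qK^2/(\eps^4t)$. Setting this equal to $B$ gives $\eps^3(\eps+\rho)=K^2/(Bt)$.

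\section{No-regret with rejected proposals}\label{sec:rm}

After $\mathcal R$ proposes $y_t$, the round is labeled \emph{accepted}, \emph{rejected} or \emph{skipped}. Given the history and acceptance, $a_t$ has law $y_t$. Under the other two labels $a_t$ is arbitrary. Let $A_t$ and $Q_t$ be the sets of accepted and rejected rounds in $[t]$.

\begin{algorithm}[t]
\caption{The regret minimizer $\mathcal R$}\label{alg:rm}
\begin{algorithmic}[1]
\Require $\beta>0$ and $\kappa\in(0,1]$
\State Let $\tilde y_1$ be uniform
\For{$t=1,\dots,T$}
\State Receive $\hX_t$ and $b_t$. Propose $y_t=\argmin_{y\in\hX_t}\KL(y\|\tilde y_t)$ and let $\sigma_t=\ip{y_t}{b_t}$
\State If accepted: $\hat\ell_t(a)\gets\frac{(1-f_t(a))\ind{a_t=a}}{y_t(a)+\beta/2}$ and $\phi_t(a)\gets e^{-\beta\hat\ell_t(a)}\big(1+\kappa b_t(a)^2\big)$
\State If rejected: $\phi_t(a)\gets1-\beta\,[2b_t(a)/\sigma_t-1]^+$
\State If skipped: $\phi_t(a)\gets1$
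\State $\tilde y_{t+1}(a)\gets y_t(a)\phi_t(a)/\ip{y_t}{\phi_t}$ for all $a\in[K]$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rm} starts from implicit exploration \cite{neu} on moving sets \cite{bccf,hard} and adds two factors. Uncertain actions receive a small bonus in accepted rounds and a penalty in rejected rounds. Each penalty pays for the reward lost in its round, and the bonuses collected earlier protect the comparator from the penalties.

\begin{theorem}\label{th:rm}
Let $\hX_1\supseteq\hX_2\supseteq\cdots$ be closed convex subsets of $\Delta_K$. Let $b_t\in(0,1]^K$ be entrywise non-increasing in $t$, and suppose $\sigma_t\ge4\beta$ in rejected rounds. With probability at least $1-\delta/2$, the following implication holds. If
\begin{equation}\label{eq:credit}
\sum_{s\in Q_t}\sigma_s^{-2}\le\frac{\kappa}{4\beta}|A_t|
\end{equation}
for all $t\in[T]$, then every $u\in\hX_T$ satisfies
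\[
\sum_{t\in A_T\cup Q_T}\big(\ip u{f_t}-f_t(a_t)\big)\le\frac{2\Lambda}\beta+\beta KT+K\Lambda+\frac\kappa\beta\sum_{t\in A_T}\ip{y_t}{b_t^2}.
\]
\end{theorem}

The left side includes the rejected rounds, while the right side does not depend on their number. We can therefore reject far more than $B$ proposals.

\section{How to build the sets \texorpdfstring{$\hX_t$}{Xt}}\label{sec:sets}

Let $n_t(a)$ count the plays of $a$ in $[t]$, and let $\hat g_t^{(i)}(a)$ be the average cost observed in those plays. Set $b_t(a)=\min\{1,\sqrt{2L/n_{t-1}(a)}\}$. We keep lower estimates $\ug_t^{(i)}$ of the costs, starting from $\ug^{(i)}_1\equiv-1$. After round $t$ only the entry $a=a_t$ changes:
\[
\ug^{(i)}_{t+1}(a)=\begin{cases}\max\big\{\ug^{(i)}_t(a),\ \hat g^{(i)}_t(a)-\sqrt{2L/n_t(a)}\big\}&\text{if }t\le\tau,\\[2pt] \max\big\{\ug^{(i)}_t(a),\ g^{(i)}_t(a)\big\}&\text{if }t>\tau.\end{cases}
\]
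The time $\tau$ is defined below. Let
\[
\hX_t=\Big\{x\in\Delta_K:\max_i\ip x{\ug_t^{(i)}}\le0\Big\},\qquad\hat\rho_t=-\min_{x\in\Delta_K}\max_i\ip x{\ug_t^{(i)}},
\]
and let $z_t$ attain this minimum. The sets are nested, and $\hat\rho_t\le1$ is non-increasing. If ever $\hat\rho_t<0$, the learner plays uniformly in all remaining rounds, which receive no label.

The \emph{alarm time} $\tau$ is the first round $t$ such that, for some $i$ and some interval $I$ ending at $t$,
\begin{equation}\label{eq:alarm}
\sum_{s\in I}\big(g_s^{(i)}(a_s)+\xi_s\hat\rho_s\big)>17\sqrt{KL|I|}.
\end{equation}
We set $\tau=\infty$ if there is no such round. Whether $t\le\tau$ is known before round $t$.

Appendix~\ref{app:sets} defines a \emph{clean event} $\mathcal C$ on which the concentration inequalities we need all hold.

\begin{lemma}\label{lem:optimism}
In both settings $\Prb(\mathcal C)\ge1-\delta/2$. In the adversarial setting, $\ug_t^{(i)}\le\bar g^{(i)}$ for all $t$. In the stochastic setting, on $\mathcal C$, we have $0\le\bar g^{(i)}-\ug_t^{(i)}\le2b_t$ for all $t\le\tau$. In either case, these rounds satisfy $\Xs\subseteq\hX_t$ and $\hat\rho_t\ge\rho$.
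\end{lemma}

\section{How to mix}\label{sec:mix}

The uncertainties of $y_t$ and $z_t$ are $\sigma_t=\ip{y_t}{b_t}$ and $\sigma_t'=\ip{z_t}{b_t}$. As fallbacks we use the least uncertain strategies seen so far. Thus $y_t^\circ=y_s$ for an $s\le t$ minimizing $\sigma_s$, and $z^\circ_t=z_s$ for an $s\le t$ minimizing $\sigma'_s$. Define
\[
\theta_t=\frac{32H^2}{Bt},\qquad\eps_t=\max\Big\{\sqrt{8H/t},\ \min\big\{\theta_t^{1/4},(2\theta_t/\hat\rho_t)^{1/3}\big\}\Big\},\qquad d_t=\sqrt{\frac H{t\xi_t}}.
\]
Round $t$ is \emph{risky} if $t\le\tau$ and $\sigma_t>\eps_t$. In a risky round we set
\[
r_t=\eps_t+\frac{\hat\rho_t}2,\qquad\pi_t=\frac{\sigma_t}{\sigma_t+r_t},\qquad\lambda_t=\min\Big\{1,\frac{\eps_t}{\pi_t\sigma'_t}\Big\}.
\]
In any other round, $\pi_t=0$ and $\lambda_t=1$. Let $\mu_t=\min\{1,d_t/\sigma_t'\}$ if $t\le\tau$, and $\mu_t=1$ otherwise. The learner plays
\begin{equation}\label{eq:mix}
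x_t=(1-\xi_t)\Big[\lambda_t(1-\pi_t)\,y_t+\lambda_t\pi_t\,z_t+(1-\lambda_t)\,y_t^\circ\Big]+\xi_t\Big[\mu_t\,z_t+(1-\mu_t)\,z_t^\circ\Big].
\end{equation}
The round is accepted if the first term is drawn, rejected if the second or third is drawn, and skipped otherwise.

The weight $\pi_t$ offsets the uncertainty of $y_t$ with the slack of $z_t$. That slack is only an optimistic guess, so $\lambda_t$ limits the damage if the guess is wrong. In either case the round is informative, as measured by $J_t=\ip{x_t}{b_t^2}$.

\begin{lemma}\label{lem:info}
In a risky round, $\theta_t\le\sigma_t^2$ and
\[
J_t\ge(1-\xi_t)\frac{\eps_t^2}2,\qquad J_t\ge\Prb(t\text{ is rejected}\mid\text{history})\cdot\frac{\theta_t}{\sigma_t^2}.
\]
\end{lemma}

On $\mathcal C$ the total information $\sum_tJ_t$ is less than $H$, which has the following consequences.

\begin{lemma}\label{lem:counts}
In both settings, on $\mathcal C$, every $t$ with $\hat\rho_t\ge0$ satisfies:
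\begin{enumerate}
\item[(i)] at most $t/8$ rounds in $[t]$ are risky;
\item[(ii)] if $t\le\tau$, then $\min_{s\le t}\sigma_s\le\frac92\sqrt{KL/t}$ and $\min_{s\le t}\sigma_s'\le d_t$;
\item[(iii)] condition \eqref{eq:credit} holds.
\end{enumerate}
\end{lemma}

Part (ii) says that the fallbacks are reliable, and this lets us bound the violation.

\begin{lemma}\label{lem:viol}
In the stochastic setting, on $\mathcal C$, we have $\tau=\infty$. Moreover, for every round $t$ and interval $I$,
\[
v_t\le6\eps_t-\xi_t\hat\rho_t,\qquad\sum_{s\in I}[v_s+\xi_s\hat\rho_s]^+\le16\sqrt{KL|I|}.
\]
\end{lemma}

\section{Putting everything together}\label{sec:together}

\begin{theorem}\label{th:stoch}
Let $B\ge4\sqrt{KT\log(2K/\delta)}$. In the stochastic setting, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for every round $t$ and interval $I$,
\begin{gather*}
R_T\le B,\qquad v_t\le24\,\Psi_H(t)-\rho\,\xi_t,\\
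V_I\le18\sqrt{KL|I|}-\rho\sum_{s\in I}\xi_s,\qquad\sum_{s\in I}[v_s]^+\le16\sqrt{KL|I|}.
\end{gather*}
\end{theorem}

\begin{theorem}\label{th:adv}
Let $B\ge4\sqrt{KT\log(2K/\delta)}$. In the adversarial setting, with probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies, for every interval $I$,
\[
\aR\le B,\qquad V_I\le18\sqrt{KL|I|}-\rho\sum_{s\in I}\xi_s.
\]
\end{theorem}

Taking the smallest $B$ and $I=[t]$ recovers \eqref{eq:source}, and also the bound of \cite{bccf} on positive violations. When the negative terms dominate, we get exact feasibility.

\begin{corollary}\label{cor:zero}
On the same events, every $t$ with $\rho\min\{t,B\}\ge1600\,\iota\sqrt{Ht}$ has $V_t<0$ in both settings, and $v_t<0$ in the stochastic one. If $\rho B\ge1600\,\iota\sqrt{HT}$, then $\max_tV_t\le\tO(K/\rho)$ in both settings, and $\sum_t[v_t]^+\le\tO(K/\rho)$ in the stochastic one.
\end{corollary}

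\subsection{Optimality of the convergence rate}

Below the threshold of Corollary~\ref{cor:zero}, the rate $\Psi_K(t)$ cannot be improved.

\begin{theorem}\label{th:lower}
There is a universal $c>0$ with the following property. Let $B\ge K$, $K\le t\le T/2$ and $\rho\in[0,1]$ satisfy $\rho\min\{t,B\}\le c\sqrt{Kt}$. Suppose that, on every stochastic instance with one constraint and Slater parameter $\rho$, an algorithm satisfies
\[
\Prb(R_T\le B)\ge0.9\qquad\text{and}\qquad\Prb(v_s\le\eps)\ge0.9\quad\text{for each }s\in\{t+1,\dots,2t\}.
\]
Then $\eps\ge c\,\Psi_K(t)$.
\end{theorem}

The algorithm here may be tuned to $\rho$ and $t$. Algorithm~\ref{alg:main} matches the bound for all of them at once, up to logarithmic factors.

\section{Regret that scales with the benchmark}\label{sec:gain}

We now improve the regret in \eqref{eq:source}. Algorithm~\ref{alg:gain} uses the estimator of Section~\ref{sec:sets} without mixing. It runs mirror descent with the log-barrier divergence
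\[
D(x\|y)=\sum_a\Big(\frac{x(a)}{y(a)}-1-\log\frac{x(a)}{y(a)}\Big),
\]
so that the regret scales with the reward collected. As in \cite{biasnomore,genalti}, a term tied to the largest importance weight cancels the estimation error. The algorithm also relaxes the constraints by $\nu$. This raises the attainable fraction of $\OPTA$ by $\nu/(1+\rho)$, and the surplus absorbs most of the regret. Let $\Lambda'=\log(28KT^2/\delta)$.

\begin{algorithm}[t]
\caption{}\label{alg:gain}
\begin{algorithmic}[1]
\Require $\nu\in(0,1]$ and $\delta$
\State Build $\hX_t$ as in Section~\ref{sec:sets}, from the costs $(g_t^{(i)}-\nu)/(1+\nu)$ and with $\xi_t\equiv0$
\State $\eta\gets1/(8\Lambda')$. Start an epoch: $\tilde x_1\gets$ uniform, $w_0\gets0$
\For{$t=1,\dots,T$}
\State Play $x_t=\argmin_{x\in\mathcal Y_t}D(x\|\tilde x_t)$, where $\mathcal Y_t=(1-\frac1T)\hX_t+\frac1{KT}\mathbf 1$
\State $w_t(a)\gets\max\{w_{t-1}(a),1/x_t(a)\}$
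\State $\tilde f_t(a)\gets f_t(a)\ind{a_t=a}/x_t(a)+(w_t(a)-w_{t-1}(a))/(4\eta)$
\State $1/\tilde x_{t+1}(a)\gets1/x_t(a)-\eta\tilde f_t(a)$
\If{the reward collected in this epoch is at least $K/\eta^2$}
\State $\eta\gets\eta/2$. Start a new epoch: $\tilde x_{t+1}\gets$ uniform, $w_t\gets0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:gain}
Let $C=90\Lambda'$. In both settings, with probability at least $1-\delta$, Algorithm~\ref{alg:gain} satisfies
\[
R_T\le C\sqrt{K\cdot\OPT},\qquad V_I\le36\sqrt{KL|I|}+\nu|I|\quad\text{for every interval }I.
\]
On the same event, in the adversarial setting, $\aR\le4C^2\rho K/\nu$.
\end{theorem}

For $T\ge K$ and $\nu=\sqrt{K/T}$, we get $V_t\le37\sqrt{KLt}$ and $\aR\le\tO(\rho\sqrt{KT})$. Equivalently, the reward is at least $\alpha\big(\OPTA-\tO(\sqrt{KT})\big)$. This is informative as soon as $\OPTA\gtrsim\sqrt{KT}$, whereas \eqref{eq:source} needs $\OPTA\gtrsim\sqrt{KT}/\rho$. For $72\sqrt{KLT}\le V\le T$, the choice $\nu=V/(2T)$ gives $V_T\le V$ and $\aR\le\tO(\rho KT/V)$. Since $\rho\le2\alpha$, the next result matches this.

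\begin{theorem}\label{th:lowerAdv}
Let $K\ge3$, $\rho\in(0,1]$ and $\sqrt{KT}\le V\le\alpha T/10$. Suppose an algorithm has $\Prb(V_T>V)\le1/T$ on every adversarial instance with one constraint and Slater parameter $\rho$. Then $\E[\aR]\ge10^{-5}\alpha KT/V$ on one of these instances.
\end{theorem}

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Hard constraints.}
Mixing with a known strictly feasible strategy is a standard way to be feasible in every round \cite{pacchiano,hard,genalti}. Zuo and Stradi \cite{zuostradi} start from a strategy of slack $d$ and obtain the optimal regret $\tO(\sqrt T/\rho+1/(d\rho))$ in MDPs. Our $z_t$ is their optimistic search for the largest slack. They finish that search before minimizing regret, whereas we use $z_t$ before its slack is certified. Without an initial feasible strategy, \cite{hard} obtains positive violation $\tO(\rho^{-4})$ and regret $\tO(\sqrt T/\rho^2+\rho^{-4})$ in MDPs. In these works the regret grows as $\rho\to0$. We instead fix the regret and let the violation adapt.

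\paragraph{Other guarantees.}
Last-iterate guarantees are known for constrained MDPs with stationary rewards \cite{flexdome}. The main construction behind Theorem~\ref{th:lower} uses a change in the rewards. Cumulative guarantees without Slater's condition are also known in online convex optimization \cite{yu}. Genalti et al.\ \cite{genalti} prove small-loss bounds under stochastic constraints, and the first bound of Theorem~\ref{th:gain} is a counterpart for small rewards.

\paragraph{Techniques.}
Running a stochastic routine until a test fails follows Bubeck and Slivkins \cite{bubeck}. Here it replaces the adaptive weights of \cite{bccf}. Creating negative regret in order to cancel another error term is an idea from \cite{corral,biasnomore,foster}. In Theorem~\ref{th:rm} we use it to pay for rejected rounds.

\section{Proofs omitted from Section~\ref{sec:rm}}

\begin{proof}[Proof of Theorem~\ref{th:rm}]
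Let $\ell_t=1-f_t$. We first recall the concentration argument of \cite{neu}. In an accepted round with $y_t(a)>0$, let $z=\beta\ell_t(a)\ind{a_t=a}/y_t(a)$. Then $\beta\hat\ell_t(a)\le z/(1+z/2)\le\log(1+z)$, so $e^{\beta\hat\ell_t(a)}$ has conditional mean at most $1+\beta\ell_t(a)\le e^{\beta\ell_t(a)}$. The same bound is trivial if $y_t(a)=0$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:ix}
\sum_{t\in A_T}\big(\hat\ell_t(a)-\ell_t(a)\big)\le\Lambda/\beta\qquad\forall a\in[K].
\end{equation}

Fix $u\in\hX_T$. If $y$ is the $\KL$-projection of $\tilde y$ on a closed convex set containing $u$, and $\KL(u\|\tilde y)<\infty$, then $\KL(u\|y)\le\KL(u\|\tilde y)$ \cite{csiszar}. The factors $\phi_t$ are positive, so by induction these divergences stay finite. Also
\[
\KL(u\|\tilde y_{t+1})-\KL(u\|y_t)=\log\ip{y_t}{\phi_t}-\ip u{\log\phi_t}=:Z_t .
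\]
Telescoping gives $0\le\log K+\sum_tZ_t$. In skipped rounds $Z_t=0$.

In an accepted round, $\ip{y_t}{\hat\ell_t}=\ell_t(a_t)-\frac\beta2\|\hat\ell_t\|_1$ and $\ip{y_t}{\hat\ell_t^2}\le\|\hat\ell_t\|_1$. We use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, $\log z\le z-1$, and $\log(1+z)\ge z/2$ on $[0,1]$. These give
\[
Z_t\le-\beta\ell_t(a_t)+\beta^2\|\hat\ell_t\|_1+\kappa\ip{y_t}{b_t^2}+\beta\ip u{\hat\ell_t}-\tfrac\kappa2\ip u{b_t^2}.
\]
In a rejected round let $p_t=[2b_t/\sigma_t-1]^+$. Then $\ip{y_t}{p_t}\ge1$, $p_t\le b_t^2/\sigma_t^2$ and $\beta p_t\le1/2$. Since $-\log(1-z)\le2z$ on $[0,1/2]$,
\[
Z_t\le-\beta+2\beta\sigma_t^{-2}\ip u{b_t^2}.
\]

Put $q_t=\ip u{b_t^2}$ and $q_{T+1}=0$. Let $c_t$ equal $\kappa/2$, $-2\beta\sigma_t^{-2}$ or $0$ in accepted, rejected and skipped rounds respectively. The partial sums of $c_t$ are non-negative by \eqref{eq:credit}, and $q_t$ is non-increasing. Hence
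\[
\sum_tc_tq_t=\sum_t(q_t-q_{t+1})\sum_{s\le t}c_s\ge0 .
\]
We may therefore drop all the terms involving $\ip u{b_t^2}$. Dividing by $\beta$,
\[
\sum_{t\in A_T}\ell_t(a_t)+|Q_T|\le\frac{\log K}\beta+\sum_{t\in A_T}\Big(\ip u{\hat\ell_t}+\beta\|\hat\ell_t\|_1+\frac\kappa\beta\ip{y_t}{b_t^2}\Big).
\]
By \eqref{eq:ix}, $\sum_{A_T}\ip u{\hat\ell_t}\le\sum_{A_T}\ip u{\ell_t}+\Lambda/\beta$ and $\beta\sum_{A_T}\|\hat\ell_t\|_1\le\beta KT+K\Lambda$. The claim follows, since $\log K\le\Lambda$ and the rejected rounds contribute at most $|Q_T|$ to the regret.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:sets}}\label{app:sets}

The clean event $\mathcal C$ is the intersection of the following events. Each is required for all indices and intervals that appear in it.
\begin{enumerate}
\item[(C1)] In the stochastic setting, $|\hat g_t^{(i)}(a)-\bar g^{(i)}(a)|\le\sqrt{2L/n_t(a)}$ whenever $n_t(a)\ge1$.
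\item[(C2)] $\sum_{t\in I}\ip{x_t}{b_t}\le\frac72\sqrt{KL|I|}$.
\item[(C3)] In the stochastic setting, $\sum_{t\in I}\big(g_t^{(i)}(a_t)-\ip{x_t}{\bar g^{(i)}}\big)\le\sqrt{KL|I|}$.\\ In the adversarial setting, $\sum_{t\in I}\big(\ug_t^{(i)}(a_t)-\ip{x_t}{\ug_t^{(i)}}\big)\le\sqrt{KL|I|}$.
\item[(C4)] $\sum_tJ_t\le\frac{11}{24}H$, \ $\sum_{t\in A_T}\ip{y_t}{b_t^2}\le H$, \ and \ $\sum_{t\in Q_T}\theta_t/\sigma_t^2\le H$.
\item[(C5)] At most $\min\{t,B\}/32+\Lambda$ rounds in $[t]$ are skipped.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:optimism}]
Apply Hoeffding's inequality to the first $n$ observations of each action, for each $n\le T$. This shows that (C1) fails with probability at most $2mKTe^{-L}$.

Since $L\ge4$, we have $b_t(a)^2\le\frac{2L+1}{n_{t-1}(a)+1}\le\frac{9L}{4(n_{t-1}(a)+1)}$. Summing over the plays of each action, and using Cauchy--Schwarz for the first bound,
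\[
\sum_{t\in I}b_t(a_t)\le3\sqrt{KL|I|},\qquad\sum_{t\le T}b_t(a_t)^2\le\tfrac94KL\iota .
\]
By Lemma~\ref{lem:mart}(a) and $K\ge2$, (C2) and (C3) fail with total probability at most $(1+m)T^2e^{-L}$.

Lemma~\ref{lem:mart}(c) with $\zeta=1$ gives $\sum_tJ_t\le\frac92KL\iota+2L\le\frac{11}{24}H$, except with probability $e^{-L}$. The variables $\ind{t\in A_T}\ip{y_t}{b_t^2}$ and $\ind{t\in Q_T}\theta_t/\sigma_t^2$ lie in $[0,1]$ and have conditional means at most $J_t$. For the second one this is Lemma~\ref{lem:info}, whose proof is deterministic. By Lemma~\ref{lem:mart}(b), each of their sums is at most $2\sum_tJ_t+L$, except with probability $e^{-L}$. As $\frac{11}{12}H+L\le H$, (C4) fails with probability at most $3e^{-L}$.

Altogether, (C1)--(C4) fail with probability at most $5mKT^2e^{-L}\le\delta/4$. We have $\sum_{s\le t}\xi_s\le\min\{t,B\}/64$, so by Lemma~\ref{lem:mart}(b), (C5) fails with probability at most $e^{-\Lambda}\le\delta/4$.

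In the adversarial setting, every observed cost of $a$ is at most $\bar g^{(i)}(a)$, and so is every average of them. Hence $\ug_t^{(i)}\le\bar g^{(i)}$. In the stochastic setting, (C1) gives $\ug_t^{(i)}\le\bar g^{(i)}$ for $t\le\tau$. Moreover, $\ug_t^{(i)}(a)$ is at least $-1$ and at least the latest lower confidence bound, so $\bar g^{(i)}-\ug_t^{(i)}\le2b_t$. The last claim follows from $\ug_t^{(i)}\le\bar g^{(i)}$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:mix}}

The definitions give
\begin{equation}\label{eq:basic}
\xi_t\le\tfrac1{64},\qquad\eps_t\ge9\sqrt{KL/t},\qquad\xi_td_t=\sqrt{\xi_tH/t}\le\tfrac12\sqrt{KL/t}.
\end{equation}
Both $\xi_t$ and $d_t$ are non-increasing in $t$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We drop the index $t$. By the definition of $\eps$, $\theta\le\eps^3\max\{\eps,\hat\rho/2\}$. Hence $\theta\le\eps^3r$. As $\eps<\sigma\le1$ and $\hat\rho\le1$, also $\theta\le\sigma^2$. Jensen's inequality gives $J\ge(1-\xi)J'$, where
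\[
J'=\lambda(1-\pi)\sigma^2+\lambda\pi\sigma'^2 .
\]
The rejection probability is $(1-\xi)(1-\lambda(1-\pi))$. So it suffices to show that $J'\ge\eps^2/2$ and $J'\ge(1-\lambda(1-\pi))\theta/\sigma^2$.

Suppose $\lambda=1$. Then $J'\ge r\sigma^2/(\sigma+r)$, which is at least $\eps^2/2$ because $r,\sigma\ge\eps$. Also
\[
\frac{\pi\theta}{\sigma^2}\le\frac\sigma{\sigma+r}\cdot\frac{\sigma^3r}{\sigma^2}=\frac{r\sigma^2}{\sigma+r}\le J'.
\]
Suppose $\lambda<1$. Then $\sigma'>\eps/\pi$ and $J'\ge\eps\sigma'\ge\eps^2(\sigma+r)/\sigma$. This is at least $\eps^2$. It is also at least $\eps^2r/\sigma\ge\eps^3r/\sigma^2\ge\theta/\sigma^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
(i) By Lemma~\ref{lem:info}, a risky round $s\le t$ has $J_s\ge\frac{63}{128}\cdot\frac{8H}t$. By (C4), there are at most $\frac{11}{24}\cdot\frac{16}{63}t\le t/8$ such rounds.

(ii) At least $7t/8$ rounds $s\le t$ are not risky, and each of them has $\ip{x_s}{b_s}\ge\frac{63}{64}\sigma_s$. By (C2),
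\[
\min_{s\le t}\sigma_s\le\tfrac{64}{63}\cdot\tfrac8{7t}\cdot\tfrac72\sqrt{KLt}\le\tfrac92\sqrt{KL/t}.
\]
Next, suppose that $\sigma'_s>d_t$ for all $s\le t$. Then
\[
J_s\ge\xi_s\mu_s\sigma_s'^2=\xi_s\sigma'_s\min\{\sigma'_s,d_s\}\ge\xi_td_t^2=H/t
\]
for all $s\le t$, which contradicts (C4).

(iii) If $t\le8H$, then $\eps_s\ge1$ for all $s\le t$, so $Q_t$ is empty. Otherwise $\Lambda\le t/192$, and by (C5) at most $t/8$ rounds in $[t]$ are skipped. A round that is neither risky nor skipped is accepted, so $|A_t|\ge3t/4$. Since $\theta_s$ is decreasing, (C4) gives
\[
\sum_{s\in Q_t}\sigma_s^{-2}\le\frac H{\theta_t}=\frac{Bt}{32H}\le\frac B{24H}|A_t|=\frac\kappa{4\beta}|A_t|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:viol}]
Let $t\le\tau$. By Lemma~\ref{lem:optimism}, every $s\le t$ satisfies $\hat\rho_s\ge\hat\rho_t\ge0$, $v(y_s)\le2\sigma_s$ and $v(z_s)\le2\sigma_s'-\hat\rho_s$. Lemma~\ref{lem:counts}(ii) then gives
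\[
v(y_t^\circ)\le9\sqrt{KL/t}\le\eps_t,\qquad v(z_t^\circ)\le2d_t-\hat\rho_t .
\]
We apply the convexity of $v$ to \eqref{eq:mix}. In a round that is not risky, the first bracket is $y_t$, and $v(y_t)\le2\eps_t$. In a risky round, $(1-\pi_t)\sigma_t=\pi_tr_t$, and so
\[
(1-\pi_t)v(y_t)+\pi_tv(z_t)\le2\pi_t\eps_t+2\pi_t\sigma_t'.
\]
Since $\lambda_t\pi_t\sigma'_t\le\eps_t$, the value of $v$ at the first bracket is at most $5\eps_t$. Its value at the second bracket is at most $4d_t-\hat\rho_t$. By \eqref{eq:basic}, $v_t\le6\eps_t-\xi_t\hat\rho_t$.

For the cumulative bound, note that the terms $2\sigma_t$ and $2\sigma_t'$, weighted as in \eqref{eq:mix}, sum to at most $2\ip{x_t}{b_t}$. Hence
\[
v_t+\xi_t\hat\rho_t\le2\ip{x_t}{b_t}+9\sqrt{KL/t}\,\ind{t\text{ is risky}}+\sqrt{KL/t}.
\]
By Lemma~\ref{lem:counts}(i), the $j$-th risky round occurs no earlier than time $8j$. Using (C2), every interval $I\subseteq[\min\{\tau,T\}]$ therefore satisfies
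\[
\sum_{t\in I}[v_t+\xi_t\hat\rho_t]^+\le\Big(7+\frac{18}{\sqrt8}+2\Big)\sqrt{KL|I|}\le16\sqrt{KL|I|}.
\]
Adding (C3), we see that no such interval satisfies \eqref{eq:alarm}. Thus $\tau=\infty$, and the bounds hold on all of $[T]$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:together}}

\begin{proof}[Proof of Theorems~\ref{th:stoch} and~\ref{th:adv}]
A rejected round is risky, so it has $\sigma_t>9\sqrt{KL/T}\ge4\beta$. Hence Theorem~\ref{th:rm} applies. We work on the intersection of its event with $\mathcal C$, which has probability at least $1-\delta$. By Lemmas~\ref{lem:optimism} and~\ref{lem:viol}, in both settings $\Xs\subseteq\hX_T$ and $\hat\rho_t\ge\rho$ for all $t$.

\emph{Regret.} We may assume $B\le T$. Then $KT\Lambda\le B^2/16$ gives $K\Lambda\le B/16$ and $\Lambda\le B/32$. By Theorem~\ref{th:rm}, Lemma~\ref{lem:counts}(iii) and (C4), the accepted and rejected rounds contribute at most
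\[
\frac B3+\frac{3B}8+\frac B{16}+\frac B6=\frac{15B}{16}.
\]
By (C5), at most $B/16$ rounds are skipped. So $R_T\le B$, and \eqref{eq:alpha} gives the bound on $\aR$.

\emph{Stochastic violation.} From $\hat\rho_t\ge\rho$ we get $\eps_t\le4\Psi_H(t)$. The bounds involving $v_t$ now follow from Lemma~\ref{lem:viol}. The bound on $V_I$ holds because $\tau=\infty$.

\emph{Adversarial violation.} Fix $i$ and $I$. We bound $\sum_{t\in I}(g_t^{(i)}(a_t)+\xi_t\hat\rho_t)$. Let $I_1$ and $I_2$ be the parts of $I$ strictly before and strictly after $\tau$. By the definition of $\tau$, $I_1$ contributes at most $17\sqrt{KL|I_1|}$. Round $\tau$, if it lies in $I$, contributes at most $2\le\sqrt{KL}$.

For $t\in I_2$ we have $g_t^{(i)}(a_t)\le\ug_{t+1}^{(i)}(a_t)$. Each estimate is non-decreasing and stays in $[-1,1]$, so
\[
\sum_{t\in I_2}\big(g_t^{(i)}(a_t)-\ug_t^{(i)}(a_t)\big)\le2\min\{K,|I_2|\}\le\sqrt{KL|I_2|}.
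\]
In these rounds $x_t=(1-\xi_t)y_t+\xi_tz_t$, so $\ip{x_t}{\ug_t^{(i)}}\le-\xi_t\hat\rho_t$. With (C3), $I_2$ contributes at most $2\sqrt{KL|I_2|}$. By Cauchy--Schwarz, the total is at most $\sqrt{17^2+1+2^2}\,\sqrt{KL|I|}\le18\sqrt{KL|I|}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
The hypothesis on $t$ gives $\rho\xi_t\ge25\sqrt{H/t}$. It also gives $\rho B\ge\sqrt{Ht}$, and hence $\Psi_H(t)=\sqrt{H/t}$. So $v_t<0$ and $V_t\le18\sqrt{KLt}-\rho t\xi_t<0$. If $\rho B\ge1600\iota\sqrt{HT}$, the hypothesis holds for all $t\ge t_0=(1600\iota)^2H/\rho^2$. Before $t_0$, both cumulative quantities are at most $18\sqrt{KLt_0}=\tO(K/\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $c=21^{-5}$. All random costs below are independent and take values in $\{-1,1\}$. The KL divergence between two such variables with means $\nu$ and $\nu'$ is at most their $\chi^2$-divergence $(\nu-\nu')^2/(1-\nu'^2)$.

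\emph{Case 1: $B\ge21^{-4}t$.} Here $\rho\le\frac1{21}\sqrt{K/t}$ and $\Psi_K(t)\le21\sqrt{K/t}$. Let $\nu=\frac14\sqrt{K/t}$, so that $\rho\le\nu/2$. All rewards are zero. Under $P_j$, action $j$ has mean cost $-\rho$ and the others have mean cost $\nu$. Under the auxiliary law $P_0$, all means are $\nu$.

Suppose $\eps<\nu/4$. Under $P_j$ we have $v_{t+1}=\nu-(\nu+\rho)x_{t+1}(j)$. So the event $E_j=\{x_{t+1}(j)>1/2\}$ has $P_j(E_j)\ge0.9$. These events are disjoint. Over the first $t$ rounds, the chain rule gives $\KL(P_0\|P_j)\le3\nu^2\E_0[n_t(j)]$. By the inequalities of Pinsker and Jensen,
\[
0.9\le\frac1K\sum_jP_j(E_j)\le\frac1K+\sqrt{\frac{3\nu^2t}{2K}}\le\frac12+\sqrt{\frac3{32}},
\]
which is false. Hence $\eps\ge\nu/4\ge\Psi_K(t)/336$.

\emph{Case 2: $B<21^{-4}t$.} Both terms in the minimum of \eqref{eq:Psi} now exceed $21\sqrt{K/t}$. So $\psi=\Psi_K(t)$ equals that minimum, and
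\[
21\sqrt{K/t}\le\psi\le1,\qquad\psi^3\max\{\psi,\rho\}=K^2/(Bt).
\]
Set
\[
\nu=\frac\psi{36},\qquad q=\frac\nu{\nu+\rho},\qquad M=\Big\lceil\sqrt{Bt/q}\Big\rceil,\qquad\gamma=\frac{qM}{16t}.
\]
Since $\nu+\rho\le2\max\{\psi,\rho\}$, we have $q\ge\psi^4Bt/(72K^2)\ge48^2B/t$. It follows that $M\le t$, $\gamma\le1$ and $qM\ge48B$. Also $M\le2\sqrt{Bt/q}$ and $B/\gamma\le16M$.

Action $K$ always costs $-\rho$. Under $P_0$ the other actions have mean cost $\nu$. For $j<K$, the instance $P_j$ differs only in that action $j$ has mean cost $0$. All these instances have Slater parameter $\rho$. In the first $t$ rounds, action $K$ has reward $\gamma$. In the next $M$ rounds, the actions in $[K-1]$ have reward $1$. All other rewards are zero. Let $N$ count the plays of $[K-1]$ in the first phase, and let $N'$ count the plays of $K$ in the second. Suppose $\eps\le\nu/2$, and define
\[
E=\{N\le16M\}\cap\{N'\ge qM/8-3\}.
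\]

We first show that $P_0(E)\ge0.65$. Consider $P_0$ with the second-phase rewards set to zero. The law of $N$ is unchanged and the regret equals $\gamma N$, so $P_0(N\le16M)\ge0.9$. Next, under $P_0$ the inequality $v_s\le\eps$ forces $x_s(K)\ge q/2$. By Markov's inequality, with probability at least $0.8$ this holds in at least half of the second-phase rounds. By Lemma~\ref{lem:mart}(c), $N'\ge\frac12\sum_sx_s(K)-3$ with probability at least $1-e^{-3}>0.95$, where the sum is over the second phase. A union bound gives the claim.

Under $P_j$ action $j$ is feasible, so $\OPT\ge M$. On $E$,
\[
R_T\ge M-(\gamma t+M-N')\ge qM/16-3\ge3B-3>B.
\]
Hence $P_j(E)\le0.1$ for every $j<K$.

Stop the interaction after round $t+M$, or just before the $(17M+1)$-st play of $[K-1]$, whichever comes first. The stopped run determines whether $E$ occurs. Under $P_0$, some $j<K$ is played at most $17M/(K-1)\le34M/K$ times in expectation in this run. For that $j$, the divergence between the stopped laws is at most
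\[
\frac{34M\nu^2}K\le68\sqrt{\frac{\nu^3(\nu+\rho)Bt}{K^2}}\le68\sqrt{\frac2{36^3}}<\frac12 .
\]
Pinsker's inequality gives $P_0(E)-P_j(E)<1/2$, a contradiction. Hence $\eps>\psi/72$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:gain}}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
The shifted costs lie in $[-1,1]$ and form an instance of the same setting, with feasible set $\{x:v(x)\le\nu\}$. Let $\OPT'$ be its optimum, attained at a non-random $x^\star$. Steps 1--3 concern this shifted instance.

\emph{Step 1: violation.} The proof of Lemma~\ref{lem:optimism} shows that (C1)--(C3) hold with probability at least $1-\delta/4$, however the $x_t$ are chosen. Its claims about the estimates use only (C1). Since $x_t\in\mathcal Y_t$, we have $\ip{x_t}{\ug^{(i)}_t}\le1/T$.

In the stochastic setting, each expected cost at a round $t\le\tau$ is then at most $2\ip{x_t}{b_t}+1/T$. By (C2) and (C3), the violation on an interval ending by time $\tau$ is at most $9\sqrt{KL|I|}$, so $\tau=\infty$. In the adversarial setting, the proof of Theorem~\ref{th:adv} applies with $3\sqrt{KL|I_2|}$ in place of $2\sqrt{KL|I_2|}$. Since $17^2+1+3^2<18^2$, the violation on $I$ is at most $18\sqrt{KL|I|}$ in both settings. Moreover, $u=(1-\frac1T)x^\star+\frac1{KT}\mathbf 1$ lies in every $\mathcal Y_t$.

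\emph{Step 2: one epoch.} In this step, sums range over a fixed epoch. Let $W=\sum f_t(a_t)$ and $G=\sum\ip u{f_t}$. Define
\[
c_t(a)=x_t(a)\big(w_t(a)-w_{t-1}(a)\big)=1-\frac{w_{t-1}(a)}{w_t(a)}\in[0,1].
\]
Since $1\le w_t(a)\le KT$, we have $\sum_tc_t(a)\le1+\log(KT)\le\Lambda'$. Let
\[
h_t(a)=\eta x_t(a)\tilde f_t(a)=\eta f_t(a)\ind{a_t=a}+c_t(a)/4\le1/2 .
\]
In particular $\tilde x_{t+1}$ is positive. A direct computation gives
\[
D(u\|\tilde x_{t+1})-D(u\|x_t)=-\eta\ip u{\tilde f_t}-\sum_a\log(1-h_t(a)),
\]
and
\[
-\log(1-h_t(a))\le h_t(a)+h_t(a)^2\le(\eta+2\eta^2)f_t(a)\ind{a_t=a}+\tfrac38c_t(a).
\]
The Bregman projection satisfies $D(u\|x_t)\le D(u\|\tilde x_t)$, and the epoch starts with divergence at most $K\log T$. Telescoping,
\begin{equation}\label{eq:barrier}
\sum\ip u{\tilde f_t}\le(1+2\eta)W+2K\Lambda'/\eta .
\end{equation}

Let $X_t=u(a_t)f_t(a_t)/x_t(a_t)$, and let $U\in[1,KT]$ be the last value of $\ip u{w_t}$ in the epoch, before any reset. The left side of \eqref{eq:barrier} equals $\sum X_t+U/(4\eta)$. The conditional mean of $X_t$ is $\ip u{f_t}$. Its conditional second moment is at most $\ip u{w_t}\ip u{f_t}\le U\ip u{f_t}$.

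Membership of a round in an epoch is known before the round. So we may apply Lemma~\ref{lem:mart}(c) to every epoch, with $\omega=\Lambda'$ and each $\zeta=8\eta\Lambda'2^{-j}$, $0\le j\le\lceil\log_2(KT)\rceil$. The total failure probability is at most $2KT^2e^{-\Lambda'}\le\delta/2$. Choosing $j$ with $U\le2^j\le2U$ gives
\[
\sum X_t\ge(1-4\eta\Lambda')G-U/(4\eta).
\]
Together with \eqref{eq:barrier}, this yields $(1-4\eta\Lambda')G\le(1+2\eta)W+2K\Lambda'/\eta$. We have $4\eta\Lambda'\le1/2$, $\Lambda'\ge4$ and $W\le2K/\eta^2$. Therefore
\[
G-W\le9\eta\Lambda'W+4K\Lambda'/\eta\le22K\Lambda'/\eta .
\]

\emph{Step 3: all epochs.} Now let $W$ be the total reward, and let $\eta$ be the rate of the epoch containing round $T$. Summing the geometric series gives $\OPT'-W\le1+44K\Lambda'/\eta$. We claim that
\begin{equation}\label{eq:first}
W\ge\OPT'-C\sqrt{K\cdot\OPT'}.
\end{equation}
We may assume $W\le\OPT'$. If there is only one epoch, then
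\[
\OPT'-W\le\min\{\OPT',353K\Lambda'^2\}\le19\Lambda'\sqrt{K\cdot\OPT'}.
\]
Otherwise the previous epoch shows that $W\ge K/(2\eta)^2\ge1$. Then $\OPT'-W\le1+88\Lambda'\sqrt{KW}$, which gives \eqref{eq:first}.

\emph{Step 4: undoing the shift.} Step 1 gives $V_I\le18(1+\nu)\sqrt{KL|I|}+\nu|I|$ for the original costs. The map $z\mapsto[z-C\sqrt{Kz}]^+$ is non-decreasing and $\OPT'\ge\OPT$. So \eqref{eq:first} and $W\ge0$ give $R_T\le C\sqrt{K\cdot\OPT}$.

In the adversarial setting, put mass $(\rho+\nu)/(1+\rho)$ on the best action and the rest on a strategy with $v\le-\rho$. The mixture has $v\le\nu$, so $\alpha\OPTA\le\frac\rho{\rho+\nu}\OPT'$. Using $W\ge0$ and \eqref{eq:first},
\[
\aR\le\min\Big\{\frac\rho{\rho+\nu}\OPT',\ C\sqrt{K\cdot\OPT'}-\frac\nu{\rho+\nu}\OPT'\Big\}.
\]
If $\rho\ge\nu$, the second term is at most $C^2K(\rho+\nu)/(4\nu)\le C^2\rho K/(2\nu)$. If $\rho<\nu$, the second term is positive only when $\OPT'<4C^2K$, and then the first is at most $4C^2\rho K/\nu$. The same argument works with any smaller non-negative value in place of $\rho$, including the parameter of \cite{bccf}.
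\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowerAdv}]
Action $K$ has cost $-\rho$ and reward $0$. The other actions have cost $1$. If they are played $N$ times in total, then $V_T=(1+\rho)N-\rho T$. So, whatever the rewards, $N\le N_0:=\alpha T+V$ except with probability $1/T$. In particular $\E N\le\alpha T+2V\le1.2\,\alpha T$.

Let $\gamma=10^{-4}K/V$ and $p=\gamma\alpha T/(20V)$. Both are at most $10^{-4}$. Under $P_0$, the rewards of the actions in $[K-1]$ are drawn in advance as independent Bernoulli variables of mean $p$. Under $P_j$, the mean of action $j$ is $p+\gamma$ instead. Choose $j<K$ with $\E_0[n_T(j)]\le1.2\,\alpha T/(K-1)$. Then
\[
\KL(P_0\|P_j)\le\frac{1.8\,\alpha T}K\cdot\frac{2\gamma^2}p=72\cdot10^{-4},
\]
so the laws of the observations are within total variation distance $0.06$. Comparing the expectations of $\min\{n_T(j),N_0\}$ gives
\[
\E_j[n_T(j)]\le0.6\,\alpha T+0.06N_0+1\le0.8\,\alpha T .
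\]
Since $\E_j[\OPTA]\ge(p+\gamma)T$,
\[
\E_j[\aR]\ge\alpha T(p+\gamma)-p(\alpha T+2V)-0.8\,\gamma\alpha T=0.1\,\gamma\alpha T .
\]
Some fixed reward sequence attains at least this average.
\end{proof}

\section{Further technical lemmas}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_n$ be bounded and adapted to a filtration. Let $\E_t$ denote expectation given the past before $t$, and let $\omega,\zeta>0$. Each of the following holds with probability at least $1-e^{-\omega}$.
\begin{enumerate}
\item[(a)] If the $X_t$ lie in an interval of length $d$, then $\sum_t(X_t-\E_tX_t)\le d\sqrt{n\omega/2}$.
\item[(b)] If $X_t\in[0,1]$, then $\sum_{s\le t}X_s\le2\sum_{s\le t}\E_sX_s+\omega$ for all $t\le n$.
\item[(c)] If $X_t\ge0$, then $\sum_tX_t\ge\sum_t\E_tX_t-\frac\zeta2\sum_t\E_tX_t^2-\omega/\zeta$. For $X_t\in[0,1]$ and $\zeta=1$, this gives $\sum_tX_t\ge\frac12\sum_t\E_tX_t-\omega$.
\end{enumerate}
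\end{lemma}

\begin{proof}
Part (a) is the Azuma--Hoeffding inequality. For (b), the bound $e^z\le1+2z$ on $[0,1]$ shows that $\exp\sum_{s\le t}(X_s-2\E_sX_s)$ is a supermartingale. For (c), the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ shows the same for $\exp\sum_{s\le t}\big(\zeta\E_sX_s-\zeta X_s-\frac{\zeta^2}2\E_sX_s^2\big)$. By Ville's inequality, each of these ever exceeds $e^\omega$ with probability at most $e^{-\omega}$.
\end{proof}

\end{document}
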